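# THE PRICE OF SAMPLING IS THE PRICE OF THE GRID: ROOT-EXPONENTIAL LOSS AND SHARP CONSTANTS FOR EVENT-TRIGGERED ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reading a Wiener source every $\Delta$ time units, instead of watching it continuously, raises the optimal cost of event-triggered estimation by order $\Delta$. We ask how much of this loss comes from the number of readings and how much from their lying on a grid. Almost all of it comes from the grid. Let the sensor choose each reading time from its earlier readings, at the same mean rate $1/\Delta$. For a scalar source with volatility $\sigma$ and continuous-time threshold $\beta^*$, the least possible relative loss is asymptotic to $e^{3/4-y}/\sqrt{\pi y}$, where $y=\beta^*/(\sigma\sqrt\Delta)$. The same law holds in every dimension, and the shape of the trigger region enters only through an explicit constant factor. A hard cap on the readings per report is asymptotically eight times as expensive as an average budget, a factor that comes from Hardy's inequality. When the source and the channel are unknown, we find the exact reading rate, of order $\log^2\tau$, at which regret against the continuous-time optimum changes from polynomial to logarithmic. At that rate, certainty equivalence with the continuum formula attains the optimal regret constant.

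## 1 INTRODUCTION

Discrete monitoring has a well-known effect on optimal stopping. A grid of mesh $\Delta$ moves the boundary by order $\sqrt\Delta$ and the value by order $\Delta$ (Dupuis & Wang, 2005). Anonymous (2026) computes both effects for scalar event-triggered estimation, where the loss is $\lambda\sigma^2\Delta/6+o(\Delta)$. That paper also shows that a learner using the continuum threshold has linear regret, even after the usual continuity correction.

It measures regret against the best policy on the grid. But its sensor already decides when to transmit, and could also decide when to read the source. What is the best cost then, with the same number of readings?

**Setting.** We call a reading a *look*. The sensor learns nothing between looks. At each look it decides whether to report to the receiver and how long to wait before looking again.

**The answer.** For a scalar source with $n$ looks per report, the optimal losses are as follows.

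| look times | relative loss against continuous monitoring |
|---|---|
| grid, $n$ on average (Anonymous, 2026) | $\sim 1/(2n)$ |
| chosen, at most $n$ | $\exp\{-(1+o(1))\sqrt{n/8}\}$ |
| chosen, $n$ on average | $\sim e^{3/4}\pi^{-1/2}\,n^{-1/4}e^{-\sqrt n}$ |

**Contributions.**

1. **The exact loss at a given look rate** (Prop. 2, Thm. 3). We obtain an asymptotic equivalent, including its constant, in every dimension. The lower bound covers all causal schedules.
2. **The cost of a hard cap** (Thm. 4). We find the exact exponent when each report may use at most $n$ looks.
3. **A sharp threshold for learning** (Thm. 5). With $a^2\log^2\tau$ looks per report, the optimal regret is $\tau^{1-a+o(1)}$ for $a<1$. At $a=1$ it is logarithmic, with a constant that unlimited looks cannot improve. The learner handles vector sources and solves no integral equation.

## 2 SETUP

**Model.** The source $W$ is a Wiener process in $\mathbb R^k$ with covariance $\Sigma\succ0$ per unit time. The error $e_t$ is its increment since the last report, and costs $e_t^\top Qe_t$ per unit time, with $Q\succ0$. A report takes an independent $\mathrm{Geom}(q)$ number of instantaneous attempts, each costing $c_0$. Its mean cost is $K=c_0/q$. The costs of Anonymous (2026) are the case $k=1$, $\Sigma=\sigma^2$, $Q=\lambda$.

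**Policy class.** A policy chooses look times $0=t_0<t_1<\cdots$ and reports only at looks. The decision to report at $t_j$, and the time $t_{j+1}$, may depend on $W_{t_0},\dots,W_{t_j}$, on the attempt counts seen so far, and on independent randomisation. Let $\Lambda(\tau)<\infty$ be the expected number of looks in $(0,\tau]$.

**The continuum solution.** Change coordinates so that $\Sigma=I$. Let $B\succ0$ solve $2K\{(\operatorname{tr}B)B+2B^2\}=Q$. Explicitly, $B=\frac14\{(r^2I+4Q/K)^{1/2}-rI\}$, where $r>0$ is the unique root of $\operatorname{tr}B=r$. Put
$$g(x)=1-x^\top Bx,\qquad D=\{g>0\},\qquad T^*=1/\operatorname{tr}B,\qquad J^*=2K/T^*.$$
Under continuous monitoring it is optimal to report on leaving the ellipsoid $D$ (Henningsson, 2012; Thelander Andrén et al., 2017). The mean cycle length is then $T^*$ and the cost rate is $J^*$. For $k=1$, $D$ corresponds to $(-\beta^*,\beta^*)$ and $T^*=(\beta^*/\sigma)^2$. We write $d(x)=\operatorname{dist}(x,D^c)$, and $\zeta$ for the exit time of $W$ from $D$.

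**Regret.** Our comparator is continuous monitoring with known parameters:
$$\mathrm{Regret}(\tau)=\mathbb E[\text{cost in }[0,\tau)]-\tau J^*.$$
The cost rate of a policy is $J^*+\limsup_\tau\mathrm{Regret}(\tau)/\tau$.

Reports divide $[0,\tau)$ into $R$ cycles, the last of which we close with a fictitious look at $\tau$. Let $N_i$ be the number of looks in cycle $i$, and $G_i$ the value of $g(e)$ at its end, before the reset.

**Lemma 1 (regret is squared boundary error).** *With $S=\mathbb E\sum_{i\le R}G_i^2$, every policy satisfies*
$$\mathrm{Regret}(\tau)=K(S-1),\qquad \tau/T^*=\mathbb E\sum_{i\le R}(1-G_i).\tag{1}$$

**One cycle.** A *plan* is a rule for a single cycle. It sees $X_j=W_{t_j}$, with $X_0=0$, and stops after $N\ge1$ looks, with $\mathbb EN$ and $\mathbb Et_N$ finite. Define
$$\mathcal E(n)=\inf_{\mathbb EN\le n}\mathbb E\,g(X_N)^2,\qquad u(L)=\inf\mathbb E\big[N+e^Lg(X_N)^2\big].$$
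The second problem charges $e^{-L}$ per look and measures cost in looks.

## 3 CHOOSING WHEN TO LOOK MAKES THE LOSS ROOT-EXPONENTIAL

The shape of $D$ enters through one number, whose existence is part of Lemma 7:
$$\gamma=\lim_{\delta\downarrow0}\Big\{\mathbb E\int_0^\zeta\frac{\mathbf 1\{g(W_t)>\delta\}}{d(W_t)^2}\,dt-2\log\frac2\delta\Big\}.\tag{2}$$
It is invariant under scaling. For the unit ball in dimensions $1,2,3$, the radial occupation densities are $2(1-r)$, $2r\log(1/r)$ and $2r(1-r)$. These give $\gamma=0$, $2-\pi^2/3$ and $-2$.

**Proposition 2 (priced looks).** *As $L\to\infty$,*
$$u(L)=L^2-3L\log L+bL+O(L^{3/4}),\qquad b=\tfrac72-\log\pi+2\gamma.$$

**Theorem 3 (exact loss).** *Let $J^{\rm ad}_\Delta$ be the infimal cost rate over policies with $\limsup_\tau\Lambda(\tau)/\tau\le1/\Delta$, and let $y=\sqrt{T^*/\Delta}$. As $\Delta\to0$,*
$$\frac{J^{\rm ad}_\Delta-J^*}{J^*}=\frac{e^{3/4+\gamma}}{\sqrt{\pi y}}\;e^{-y}\,\big(1+O(y^{-1/4})\big).\tag{3}$$
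*The same expansion holds for $\frac12\mathcal E(y^2)$.*

*Proof sketch (full proof in Appendix A).* Stopping at $x$ costs $e^s$ looks, where $s=L+2\log g(x)$. Suppose the sensor instead waits $d(x)^2/z^2$, so that the boundary is $z$ standard deviations away. Near the boundary, the look and the expected overshoot together cost about $\{z^2+2e^s\varphi(z)z^{-3}\}/d^2$ per unit time, with $\varphi$ the normal density. The numerator is smallest near
$$z^2=w(s):=2s-3\log(2s)-\log(2\pi),\tag{4}$$
where it is close to $w+2$.

We look for a running cost $F(s)/d^2$ that accumulates the same amount over one wait. Convexity of $d^{-2}$ contributes $3/2$, so $F=w+\frac12$. Under the occupation measure weighted by $d^{-2}$, the variable $s$ has asymptotically unit density. Hence $u(L)\approx\int^LF$. A Legendre transform turns this into (3). The region $s=O(1)$, where these approximations fail, changes $u$ by only $O(1)$ and does not affect the constant. □

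## 4 A HARD CAP COSTS A FACTOR OF EIGHT

An average budget lets the sensor spend extra looks on a path that lingers inside $D$. The next result measures what this freedom is worth.

**Theorem 4 (hard cap).** *Let $J^{\rm cap}_n$ be the infimal cost rate over policies that use at most $n$ looks in every cycle. In every dimension,*
$$J^{\rm cap}_n-J^*=\exp\big\{-(1+o(1))\sqrt{n/8}\big\}.$$

To see where the constant comes from, suppose the remaining looks can achieve loss $e^{-\ell}$. Keeping the overshoot that small requires $z^2\approx2\ell$. The bottom of the spectrum of $-\frac12d^2\nabla^2$ on $D$ is $1/8$, by the sharp Hardy inequality. One more look therefore adds about $1/(8z^2)=1/(16\ell)$ to $\ell$, which gives $\ell^2\approx n/8$.

## 5 CERTAINTY EQUIVALENCE WITH THE CONTINUUM PLUG-IN

Now let $(\Sigma,q)$ be unknown and interior to a known set $\Theta_0=\{\underline\sigma^2I\preceq\Sigma\preceq\overline\sigma^2I\}\times[\underline q,1]$, with $\underline\sigma,\underline q>0$.

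**Algorithm 1** (parameter $0<a\le1$). In cycle $i$:

1. Estimate $\Sigma$ by averaging $vv^\top/h$ over all earlier looks, where $v$ is the increment seen after a wait $h$. Estimate $q$ by the number of reports divided by the number of attempts. Project onto $\Theta_0$. For $i=1$, use any point of $\Theta_0$.
2. Form the continuum objects $\hat g,\hat D,\hat d$ for the estimate, with $\hat d$ measured in the norm $|\hat\Sigma^{-1/2}\cdot|$. Set $L_i=a\log i+\sqrt{\log i}+3$.
3. At the start of the cycle and at each look, compute $\hat s=L_i+2\log\hat g(e)$, taken as $-\infty$ outside $\hat D$. Report if $\hat s\le\log L_i$. Otherwise wait $\hat d(e)^2/(2\hat s)$.

**Theorem 5 (threshold for logarithmic regret).** *Consider the budget*
$$\Lambda(\tau)\le(a^2+o(1))\,\frac{\tau\log^2\tau}{T^*},\tag{5}$$
*and let $C_0=K(1-q)/4$.*

- *(i) If $0<a<1$, every policy satisfying (5) has $\mathrm{Regret}(\tau)\ge\tau^{1-a-o(1)}$, even if it knows the parameters.*
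- *(ii) Algorithm 1 satisfies (5). Its regret is $O(\tau^{1-a})$ if $a<1$, and at most $(C_0+o(1))\log\tau$ if $a=1$.*
- *(iii) Take any policy that does not depend on $q$. It may know $\Sigma$ and have no look budget. For every open interval $\mathcal U\subset(0,1)$ containing $q$,*
$$\liminf_{\tau\to\infty}\ \sup_{q'\in\mathcal U}\frac{\mathrm{Regret}_{q'}(\tau)}{\log\tau}\ge C_0.$$

For $k=1$, $C_0$ is the limit as $\Delta\to0$ of the constant $C_\Delta$ of Anonymous (2026). Here it is attained against the stronger comparator $J^*$, at a look rate of order $\log^2\tau$. A grid needs a rate of order $\tau/\log\tau$ to bring its long-run loss down to $O(\log\tau/\tau)$.

Theorem 5 is consistent with the dichotomy of that paper, which concerns a fixed grid. Algorithm 1 makes the overshoot smaller than the statistical error, so there is nothing left to correct.

## 6 RELATED WORK

**Stopping on a grid.** Dupuis & Wang (2005) establish the $\sqrt\Delta$ and $\Delta$ rates for one-dimensional diffusions. Our cost model and learning question come from Anonymous (2026). So does the use of the van Trees inequality for this problem, which Theorem 5(iii) adapts. The ellipsoid and the quartic behind Lemma 1 are due to Henningsson (2012) and Thelander Andrén et al. (2017).

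**Costly observations.** Choosing inspection times for Brownian motion is a classical problem (Anderson & Friedman, 1977). Our scalar priced problem is essentially the observation-and-menu-cost model of Alvarez et al. (2011). Related models appear in detection (Bayraktar & Kravitz, 2012; Bayraktar et al., 2020), testing (Dyrssen & Ekström, 2018) and remote estimation (arXiv:2407.21181). This literature characterises, approximates or computes optimal rules. We know of no result in it giving the order of the loss as looks become cheap with the other costs fixed. Bartroff (2011) treats a different asymptotic regime, in which a positive drift carries the process to a distant boundary in a few stages.

**Adaptive steps.** Shortening steps near a boundary is an old idea, going back at least to the walk on spheres (Muller, 1956). Hoel & Ragunathan (2022) refine the step within distance of order $\sqrt{h\log(1/h)}$ of the boundary and obtain polynomial rates for diffusion exit times. Grill et al. (2018) approximate the maximum of a Brownian path with $O(\log^2(1/\epsilon))$ queries, which may go back in time. Their two logarithms, one for the number of scales and one for the confidence at each scale, also explain the order of our upper bound. What is new here is the sharp constants and the matching lower bounds over all causal schedules.

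## 7 LIMITATIONS

The results are asymptotic and we report no experiments. The remainder in (3) decays slowly, so the formula need not be accurate at moderate $y$. Theorem 4 gives the exponent but no prefactor. Looks are noiseless, the source has no drift, and arbitrarily short waits are allowed. A minimum spacing between looks, or observation noise, would require a separate analysis. Theorem 5 lets the look rate grow, and does not address regret against $J^{\rm ad}_\Delta$ at a fixed rate.

## A PROOFS

### A.1 Notation and geometry

We work in coordinates where $\Sigma=I$. In A.1, A.3 and A.4, constants depend only on $k$ and on upper and lower bounds for the eigenvalues of $B$. Elsewhere they may also depend on the other fixed parameters.

Write $g_\pm=\max(\pm g,0)$, and note that $g_-^2$ is convex. The Laplacian is $\nabla^2$. Let $\xi$ be standard normal in $\mathbb R^k$, and put $P_h\psi(x)=\mathbb E\psi(x+\sqrt h\,\xi)$. **A wait at $x\in D$ is always written $h=d(x)^2/z^2$.**

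The decreasing function $m(z)=\mathbb E(\xi_1-z)_+^2=\varphi(z)\int_0^\infty r^2e^{-zr-r^2/2}dr$ satisfies
$$(1-6z^{-2})\,2\varphi(z)z^{-3}\le m(z)\le2\varphi(z)z^{-3}\qquad(z>0).\tag{6}$$

On $D$ we have $g\asymp d$ and $g+|\nabla g|^2\ge c$. Fix $x\in D$ and write $d=d(x)$. Let $x+d\nu$ be a nearest boundary point, and put $p=\nu\cdot v/d$ for $v\in\mathbb R^k$. Expanding $g$ at that boundary point gives the identity
$$g(x+v)=|\nabla g(x+d\nu)|\,d\,(1-p)-(v-d\nu)^\top B(v-d\nu).$$
Consequently $|\nabla g(x)|/g(x)=1/d+O(1)$, and
$$\frac{g(x+v)}{g(x)}=1-p+O(d)\ \ (|v|\le2d),\qquad g_-(x+v)\ge g(x)(p-1)_+\ \ (\text{all }v).\tag{7}$$
We also have
$$\frac{d(x+v)}{d}=1-p+O(d)\ \ (|v|\le\tfrac34d),\qquad d(x+v)\le d\,(1-p)_+\ \ (\text{all }v).\tag{8}$$
The first part of (8) holds because the distance is $C^2$ near $\partial D$, and it is trivial when $d\ge c$. The second holds because $D$ lies on one side of its tangent plane.

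### A.2 Proof of Lemma 1

By the definition of $B$,
$$\tfrac12\nabla^2g=-1/T^*,\qquad \tfrac K2\nabla^2(g^2)=x^\top Qx-J^*.$$
Apply Itô's formula on each cycle and sum. The stochastic integrals have mean zero because $|e_t|\le2\sup_{r\le\tau}|W_r|$. The formula for $g$ gives the second identity in (1). The formula for $g^2$ gives
$$K(S-\mathbb ER)=\mathbb E\int_0^\tau e_t^\top Qe_t\,dt-\tau J^*.$$
Adding the expected report cost $K(\mathbb ER-1)$ gives the first identity. □

The same computation applies to a plan whose terminal value $G=g(X_N)$ is square integrable, since the stopped motion is then bounded in $L^4$. By renewal-reward, repeating the plan gives
$$\text{look rate}=\frac{\mathbb EN}{T^*(1-\mathbb EG)},\qquad\text{cost rate}=J^*+\frac{K\,\mathbb EG^2}{T^*(1-\mathbb EG)}.\tag{9}$$

### A.3 Three estimates

**Lemma 6 (overshoot).** *For $x\in D$ let $\omega=z^2P_h(g_-^2)(x)/g(x)^2$. Then*

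- *(a) $\omega\ge m(z)$ for all $z>0$;*
- *(b) $\omega\le Cz^ke^{-z^2/2}$ for $z\ge2$;*
- *(c) $\omega\le2\varphi(z)z^{-3}\exp\{Cz^{-2}+C\min(dz^2,z)\}$ for $z\ge2$.*

*Proof.* The increment is $v=d\xi/z$, so $p$ has the law of $\xi_1/z$. Part (a) follows from (7). Part (b) follows by integrating
$$g_-(x+v)\le Cg(x)(|v|/d)^2\,\mathbf 1\{|v|\ge d\}.$$
For (c), use this bound on $|v|>2d$ and (7) on $|v|\le2d$. This gives
$$\omega\le m\big(z(1-C'd)\big)+Cz^ke^{-2z^2}.$$
If $C'd\le\frac12$ and $dz^2\le z$, then (c) follows from (6). Otherwise $\min(dz^2,z)\ge cz$, and (c) follows from (b). □

Fix a large $L$. Put $s(x)=L+2\log g(x)\le L$, with $s=-\infty$ off $D$. With $w$ as in (4), define on $\{s>10\}$
$$F(s)=w(s)+\tfrac12\in(0,2s),\qquad \rho(x)=s^{-1/4}+s^{3/4}g^{1/2}.$$
Define two potentials, both zero off $D$:
$$U(x)=\mathbb E_x\int_0^\zeta\Big(\frac{F(s)}{d^2}\mathbf 1_{s>10}\Big)(W_t)\,dt,\qquad V(x)=\mathbb E_x\int_0^\zeta\Big(\frac{\rho}{d^2}\mathbf 1_{s>10}\Big)(W_t)\,dt.$$
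The function $U$ is the approximate value function, and $V$ will absorb its errors.

**Lemma 7 (potentials).** *The limit (2) exists and $|\gamma|\le C$. Moreover $0\le U,V\le Ce^{s/4}=Ce^{L/4}g_+^{1/2}$, and*
$$U(0)=L^2-3L\log L+bL+O(\log L),\qquad V(0)=O(L^{3/4}).$$

*Proof.* On $D$,
$$-\tfrac12\nabla^2\sqrt g=\frac{\operatorname{tr}B}{2g^{1/2}}+\frac{|\nabla g|^2}{8g^{3/2}}\ge cg^{-3/2}.$$
Itô's formula, localised inside $D$, gives
$$\mathbb E_x\int_0^\zeta g^{-3/2}dt\le C\sqrt{g(x)}.\tag{10}$$
The integrands of $U$ and $V$ are at most $Ce^{s/4}g^{-2}=Ce^{L/4}g^{-3/2}$. This proves the pointwise bounds.

For $0<\delta<1$, apply Itô's formula to the $C^{1,1}$ function equal to $g/\delta$ on $\{g\le\delta\}$ and to $1+\log(g/\delta)$ elsewhere:
$$1+\log\frac1\delta=\mathbb E_0\int_0^\zeta\Big[\frac{\operatorname{tr}B}{g\vee\delta}+\frac{|\nabla g|^2}{2g^2}\mathbf 1_{g>\delta}\Big]dt.$$
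The expression in braces in (2) therefore equals
$$2-\log4+\mathbb E_0\int_0^\zeta\Big[\Big(\frac1{d^2}-\frac{|\nabla g|^2}{g^2}\Big)\mathbf 1_{g>\delta}-\frac{2\operatorname{tr}B}{g\vee\delta}\Big]dt.$$
This integrand is $O(1/g)$. It differs from its limit as $\delta\downarrow0$ only on $\{g\le\delta\}$, where $1/g\le\sqrt\delta\,g^{-3/2}$. By (10), the limit (2) exists, is bounded, and is approached at rate $O(\sqrt\delta)$.

Put $\Gamma=\gamma+\log4$. Taking $\delta=e^{-(L-r)/2}$ shows that, for $r<L$,
$$\mathbb E_0\int_0^\zeta d^{-2}\mathbf 1_{s>r}\,dt=L-r+\Gamma+O(e^{-(L-r)/4}).$$
Since $F'$ is bounded, integration by parts gives
$$U(0)=\int_{10}^LF+\Gamma F(L)+O(1)=L^2-3L\log L+\big(\tfrac72-\log(16\pi)+2\Gamma\big)L+O(\log L).$$
The coefficient of $L$ is $b$. The same calculation bounds the contribution of $s^{-1/4}$ to $V(0)$ by $O(L^{3/4})$. The other term of $\rho$ contributes $O(L^{3/4})$ by (10). □

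**Lemma 8 (one wait).** *There is a constant $s_0$ such that, whenever $s=s(x)\ge s_0$ and $z^2\ge s$,*
$$z^2(U-P_hU)(x)=F(s)\Big(1+\frac3{2z^2}\Big)+O(\rho(x)),\qquad z^2(V-P_hV)(x)\ge c\rho(x).$$

*Proof.* Let $\zeta'$ be the exit time from the ball of radius $\frac34d$ about $x$. Lévy's inequality gives $\mathbb P_x(\zeta'<h)\le Cz^ke^{-9z^2/32}$.

We have $g_+(x+v)\le Cg(x)(1+|v|/d)$. So on $\{\zeta'<h\}$, Lemma 7 bounds both $U(W_{\zeta'})$ and $\mathbb E[U(W_h)\mid\mathcal F_{\zeta'}]$ by $Ce^{s/4}\le Ce^{z^2/4}$. Let $f$ be the integrand of $U$. Since $9/32>1/4$, the strong Markov property gives
$$z^2(U-P_hU)(x)=\frac1h\int_0^h\mathbb E_x\big[d(x)^2f(W_t);\,t<\zeta'\big]dt+O(z^{-2}).\tag{11}$$
The same formula holds for $V$ with its own integrand.

On the ball, $g$ and $d$ change by bounded factors and $s$ changes by $O(1)$. For large $s_0$, the integrand of $V$ is therefore at least $c\rho(x)/d(x)^2$ there. The remainder in (11) is $O(1/s)$, which is negligible against $\rho\ge s^{-1/4}$. This proves the claim for $V$.

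For $U$, the derivatives $F'$ and $F''$ are bounded, so (7) and (8) give, on the ball,
$$\begin{aligned}d^2f(x+v)&=\frac{F(s+2\log(1-p))}{(1-p)^2}+O(sd)\\&=F(s)+2\{F(s)-F'(s)\}p+3F(s)p^2+O(p^2+s|p|^3+sd).\end{aligned}$$
The averaging measure in (11) is symmetric in $v$, so the linear term vanishes. Its mass is $1+O(z^{-6})$. It integrates $p^2$ to $1/(2z^2)+O(z^{-6})$ and $|p|^3$ to $O(z^{-3})$. This proves the expansion with error $O(s^{-1/2}+sd)$.

The Lipschitz bound $d^2f(x+v)=F(s)+O(s|v|/d)$ proves the same expansion with error $O(\sqrt s)$. Finally, $\min(sd,\sqrt s)\le s^{3/4}\sqrt d\le C\rho$. □

### A.4 Proof of Proposition 2

The cost of one look and its overshoot is
$$1+e^LP_h(g_-^2)(x)=\frac{z^2+e^s\omega}{z^2}.$$
If $z^2=w(s)+\theta$, then (4) gives
$$e^s\,2\varphi(z)z^{-3}=2e^{-\theta/2}(2s/z^2)^{3/2}.\tag{12}$$

**Step 1: upper bound.** Stop when $s<s_1$, and otherwise wait with $z^2=w(s)+C_1\rho$. Since $\rho\le2s^{3/4}$, for any $C_1$ we can choose $s_1\ge\max(s_0,C_1)$ so large that $s\le z^2\le3s$.

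The exponential factor in Lemma 6(c) and the factor $(2s/z^2)^{3/2}\le(2s/w)^{3/2}$ are then each at most $e^{C\rho}$, with $C$ independent of $C_1$. Take $C_1=4C$. By (12), $e^s\omega\le2$, so
$$z^2+e^s\omega\le w+2+C_1\rho.$$
Also $F/z^2\ge1-\rho$, so Lemma 8 gives $z^2(U-P_hU)\ge w+2-O(\rho)$. For a large constant $C_2$, the function $U^+=U+C_2V$ therefore satisfies
$$U^+-P_hU^+\ge1+e^LP_h(g_-^2)\quad\text{on }\{s\ge s_1\}.$$
Summing along the plan and using $U^+\ge0$ gives $\mathbb E[N+e^Lg_-(X_N)^2]\le U^+(0)$. The waits are bounded, so $\mathbb Et_N<\infty$. Since $e^Lg_+(X_N)^2\le e^{s_1}$, we obtain $u(L)\le U^+(0)+e^{s_1}$.

**Step 2: an inequality for every wait.** We claim that, for suitable constants $C_3$ and $s_2$, the function $U^-=U-C_3V$ satisfies
$$U^--P_hU^-\le1+e^LP_h(g_-^2)\quad\text{on }\{s\ge s_2\},\text{ for all }h>0.\tag{13}$$

First let $z^2=w+\theta\ge s$. By Lemma 8, Lemma 6(a), (6) and (12), a large $C_3$ works provided that
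$$\theta+2e^{-\theta/2}\Big(\frac{2s}{z^2}\Big)^{3/2}\Big(1-\frac6{z^2}\Big)\ge\frac12+\frac{3F}{2z^2}-Cs^{-1/4}.$$
The right side is at most $7/2$. For large $s$ there are three cases.

- If $\theta\ge4$, the inequality is immediate.
- If $\theta\le-4$, then $z^2\le2s$, and the left side is at least $\theta+\frac32e^{-\theta/2}>7$.
- If $|\theta|\le4$, both $2s/z^2$ and $F/z^2$ are $1+O(\log s/s)$. The inequality follows from $\theta+2e^{-\theta/2}\ge2$.

This fixes $C_3$. Now let $z^2<s$. Lemma 7 gives
$$z^2(U^--P_hU^-)\le z^2(U+C_3P_hV)\le C(z^2+z)e^{s/4}\le2Cse^{s/4}.$$
On the other hand, $e^s\omega\ge e^sm(\sqrt s)\ge cs^{-3/2}e^{s/2}$. So (13) holds once $s_2$ is large.

**Step 3: lower bound.** Given any plan, let $N'=N\wedge\min\{j:s(X_j)<s_2\}$. The function $U^-$ is bounded, and $g_-(X_j)=0$ for $j<N'$. Summing (13) gives
$$U^-(0)\le\mathbb E\big[N'+e^Lg_-(X_{N'})^2+U^-(X_{N'})\big].$$
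Since $\mathbb Et_N<\infty$, optional stopping and convexity give $\mathbb Eg_-(X_{N'})^2\le\mathbb Eg_-(X_N)^2$. Also $U^-\le Ce^{s/4}\le e^Lg_+^2+C'$, and
$$e^Lg_+(X_{N'})^2\le e^Lg_+(X_N)^2+e^{s_2}.$$
Hence $u(L)\ge U^-(0)-O(1)$. Lemma 7 evaluates both bounds. □

### A.5 Proof of Theorem 3

**Step 1: Legendre transform.** Randomising between plans shows that $\mathcal E$ is convex, and $u(L)=\inf_n\{n+e^L\mathcal E(n)\}$. By Proposition 2, $\mathcal E$ is positive and decreases to zero. At each $n>1$ it therefore has a strictly negative subgradient, so
$$\mathcal E(n)=\sup_L\,e^{-L}\{u(L)-n\}.\tag{14}$$

Put $n=y^2$, $L_0=y+\frac32\log y-\frac b2$ and $L=L_0+r$. For $|r|\le\log y$, Proposition 2 gives
$$u(L)-y^2=2yr+O(y^{3/4}).$$
For smaller $r$ this difference is negative, because $u$ is nondecreasing. For larger $r$, the bound $u(L)\le L^2$ makes the expression in (14) at most $Ce^{-L_0}\log y$. Maximising over $|r|\le\log y$ yields
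$$\mathcal E(y^2)=2y\,e^{-1-L_0}\big(1+O(y^{-1/4})\big)=\frac{2e^{3/4+\gamma-y}}{\sqrt{\pi y}}\big(1+O(y^{-1/4})\big).\tag{15}$$

**Step 2: arbitrary policies.** Let $\bar e=S/\mathbb ER$ and $\bar n=\mathbb E\sum_{i\le R}N_i/\mathbb ER$. Given the history at its start, each cycle is a plan. Hence $\bar n+e^L\bar e\ge u(L)$ for all $L$. By (1) and Cauchy–Schwarz,
$$\Big|\frac{\tau}{T^*\,\mathbb ER}-1\Big|\le\sqrt{\bar e},\qquad\text{so}\qquad S\ge\frac\tau{T^*}\,\frac{\bar e}{1+\sqrt{\bar e}}.\tag{16}$$

Let $n\ge T^*(\Lambda(\tau)+1)/\tau$ be large enough that $\mathcal E(n+1)\le n^{-2}$. Then $\bar n\le n(1+\sqrt{\bar e})$. Either $\bar e>n^{-2}$, or $\bar n\le n+1$ and (14) applies. In both cases $\bar e\ge\mathcal E(n+1)$. Therefore
$$\mathrm{Regret}(\tau)\ge\frac{K\tau}{T^*}\,\frac{\mathcal E(n+1)}{1+1/n}-K.\tag{17}$$

**Step 3: conclusion.** Recall that $K/T^*=J^*/2$. For the lower bound in (3), take $n=y^2+1$ in (17), let $\tau\to\infty$, and use (15).

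For the upper bound, repeat a plan with $\mathbb EN\le y^2-1$ and $\mathbb EG^2\le(1+1/y)\,\mathcal E(y^2-1)$. Then $|\mathbb EG|=O(e^{-y/2})$. By (9), the look rate is at most $y^2/T^*=1/\Delta$ for large $y$, and the cost rate matches (3). □

### A.6 Proof of Theorem 4

Let $\mathcal E_{\rm cap}(n)$ be the infimum of $\mathbb Eg(X_N)^2$ over plans with $N\le n$. A capped policy has $\bar e\ge\mathcal E_{\rm cap}(n+1)$. By (9) and (16), it suffices to prove $-\log\mathcal E_{\rm cap}(n)\sim\sqrt{n/8}$. Fix a small $\epsilon>0$. In each step below, $\ell_0$ is a sufficiently large constant.

**Step 1: upper bound.** Put
$$\ell_j=\sqrt{\ell_0^2+(1-\epsilon)j/8},\qquad\Phi_j=Ae^{-\ell_j}\sqrt d+g_-^2,$$
with $A\ge1$ chosen so that $\Phi_0\ge g^2$. Stop outside $D$, or when no looks remain. Inside $D$ with $j\ge1$ looks left, use $z^2=(2+\epsilon)\ell_j$. By (8) and Lemma 6(b),
$$P_h\sqrt d\le\sqrt d\;\mathbb E(1-\xi_1/z)_+^{1/2}=\sqrt d\Big(1-\frac1{8z^2}+O(z^{-3})\Big),\qquad P_h(g_-^2)\le z^{-3}e^{-\ell_j}\sqrt d.$$
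Now $\ell_j-\ell_{j-1}\le(1-\epsilon)/(16\ell_{j-1})$, while $8z^2=16(1+\epsilon/2)\ell_j$. Hence $P_h\Phi_{j-1}\le\Phi_j$ on $D$. Off $D$ we have $\Phi_j=g^2$. Induction gives $\mathcal E_{\rm cap}(n)\le\Phi_n(0)=O(e^{-\ell_n})$.

**Step 2: a test function.** For a smooth bounded convex domain,
$$\inf_{\chi\in C_c^\infty(D)\setminus\{0\}}\frac{\int|\nabla\chi|^2}{\int\chi^2/d^2}=\frac14$$
(Marcus et al., 1998). So for small $\delta$, the principal Dirichlet eigenvalue $\mu$ of $-\frac12\nabla^2\chi=\mu d^{-2}\chi$ on $\{g>\delta\}$ is less than $\frac18+\epsilon$. Its positive eigenfunction $\chi$ is $C^2$ up to the boundary, since $d^{-2}$ is Lipschitz there. By Hopf's lemma, $\nabla\chi\ne0$ on that boundary. Extend $\chi$ by zero.

Choose $\alpha\in(1,2)$ with $\mu':=\alpha^2\mu<\frac18+\epsilon$, and put $\tilde\psi=\chi^\alpha-\kappa$. On $\{g>\delta\}$,
$$\tfrac12\nabla^2\tilde\psi+\frac{\mu'}{d^2}\tilde\psi=\alpha(\alpha-1)\Big[\frac{\mu\chi^\alpha}{d^2}+\tfrac12\chi^{\alpha-2}|\nabla\chi|^2\Big]-\frac{\mu'\kappa}{d^2}.$$
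The bracket is bounded away from zero. For small $\kappa>0$ the whole right side is too, and $\tilde\psi(0)>0$.

Let $\psi=\tilde\psi_+$ and $Z=\{\tilde\psi\ge0\}$. The bounded function $\tilde\psi$ is $C^2$ near the compact set $Z$. Uniformly on $Z$, for all large $z$,
$$P_h\psi\ge P_h\tilde\psi=\tilde\psi+\tfrac h2\nabla^2\tilde\psi+o(h)\ge(1-\mu'/z^2)\psi.\tag{18}$$

**Step 3: lower bound.** Now put
$$\ell_j=\sqrt{\ell_0^2+\mu'j/(1-2\epsilon)},\qquad\Phi_j=e^{-\ell_j}\psi+g_-^2\le g^2.$$
We check that $P_h\Phi_{j-1}\ge\Phi_j$ everywhere, for every $h$.

- Off $Z$, this is Jensen's inequality for $g_-^2$.
- On $Z$ with $z^2\ge2(1-\epsilon)\ell_j$, it follows from (18), because $\ell_j-\ell_{j-1}\ge\mu'/\{2(1-2\epsilon)\ell_j\}$.
- On $Z$ with $z^2<2(1-\epsilon)\ell_j$, Lemma 6(a) and (6) give $P_h(g_-^2)\ge\delta^2m(z)/z^2\ge e^{-\ell_j}\max\psi$.

By induction, every plan with $N\le n$ has $\mathbb Eg(X_N)^2\ge\Phi_n(0)=\psi(0)e^{-\ell_n}$. Let $n\to\infty$ and then $\epsilon\to0$. □

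### A.7 Proof of Theorem 5

**Part (i)** follows from (17) and (15) with $n=(a^2+o(1))\log^2\tau$.

**Part (ii).** Here $N_i$ and $G_i$ refer to complete cycles, not cut at $\tau$. Let $\mathcal H_i$ be the history at the start of cycle $i$, and $Y_i$ the error at its report.

**Step 1: bounds valid for any estimate.** Every $\hat D$ lies in a fixed ball. A fixed smaller ball $D_0$ about the origin lies in every $\{\hat g\ge\frac12\}$. In $D_0$ the algorithm does not report, and its waits are $O(1/L_i)$. All waits satisfy $ce^{-L_i}\le h\le C$.

Choose $\eta>0$ with $\cos(\eta x_1)\ge\frac12$ on the larger ball. A wait multiplies the mean of this bounded function by $e^{-\eta^2h/2}$, and so lowers it by at least $ce^{-L_i}$. This bounds the expected number of looks. Each look also has a bounded conditional fourth moment, so
$$\mathbb E\big[N_i+|Y_i|^4\mid\mathcal H_i\big]\le Ce^{L_i}.\tag{19}$$

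**Step 2: estimation.** Each wait is fixed before its increment is seen. The normalised increments $v/\sqrt h$ are therefore i.i.d. $\mathcal N(0,\Sigma)$. Let $\bar\Sigma_j$ be the average of their first $j$ outer products. Then $\hat\Sigma_i$ is the projection of $\bar\Sigma_{M_i}$, where $M_i=\sum_{j<i}N_j\ge i-1$. Bernstein's inequality and a union bound over $j\ge i-1$ give
$$\mathbb P\big(|\hat\Sigma_i-\Sigma|>i^{-1/4}\big)\le Ce^{-c\sqrt i}.\tag{20}$$

The waits in $D_0$ tend to zero, so $N_i\to\infty$ in probability. Hence $M_i/i\to\infty$ in probability. Doob's inequality for reverse martingales gives $\mathbb E\sup_{j\ge l}|\bar\Sigma_j-\Sigma|^4\le Cl^{-2}$. For any fixed $A\ge1$, Cauchy–Schwarz then yields
$$\mathbb E|\hat\Sigma_i-\Sigma|^2\le\frac C{Ai}+\frac Ci\,\mathbb P(M_i<Ai)^{1/2}.$$
Thus $\mathbb E|\hat\Sigma_i-\Sigma|^2=o(1/i)$.

Before projection, $q/\hat q_i$ is an average of $i-1$ i.i.d. variables with mean $1$, variance $1-q$ and all moments finite. The delta method gives
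$$\mathbb E\big(1-\sqrt{q/\hat q_i}\big)^2=\frac{1-q+o(1)}{4i}.$$

**Step 3: one cycle.** Suppose that $|\hat\Sigma_i-\Sigma|\le i^{-1/4}$ and that $i$ is large. Apply A.3 to the ellipsoid $\hat D$ and the function $\hat g$, in coordinates where the true covariance is $I$. The constants there are uniform over $\Theta_0$. The algorithm's waits have
$$z^2=2\hat s\big(1+O(i^{-1/4})\big)=2\hat s+o(1),\qquad\log L_i<\hat s\le L_i.$$
By Lemma 8, with $C$ large, each wait lowers the mean of $U+CV$ by at least $F(\hat s)/z^2=1-o(1)$. Lemma 7 then gives
$$\mathbb E[N_i\mid\mathcal H_i]\le(1+o(1))L_i^2.\tag{21}$$

By Lemma 6(b), each wait contributes at most $CL_i^ke^{-L_i}$ to the mean of $\hat g_-(Y_i)^2$. The reporting rule gives $\hat g_+(Y_i)^2\le L_ie^{-L_i}$. The exceptional event in (20) is negligible by (19). Therefore, unconditionally,
$$\mathbb E\,\hat g(Y_i)^2\le CL_i^{k+2}e^{-L_i}=o(i^{-a}).$$

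The formula for $B$ shows that, in the original coordinates, $g(x)=1-\sqrt q\,x^\top H(\Sigma)x$ with $H$ smooth and positive definite. Comparing $1-g$ with $1-\hat g$ gives
$$G_i=1-\sqrt{q/\hat q_i}+O\big(|\hat\Sigma_i-\Sigma|+|\hat g(Y_i)|\big).$$
So $\mathbb EG_i^2=(1-q+o(1))/(4i)$ if $a=1$, and $\mathbb EG_i^2=O(i^{-a})$ if $a<1$.

**Step 4: summation.** Each cycle lasts at least until the error leaves $D_0$, and these exit times are i.i.d. A Chernoff bound gives $\mathbb P(R\ge i)\le e^{-ci}$ for $i\ge C\tau$. Since $\{R\ge i\}\in\mathcal H_i$, (19) shows that these cycles contribute $O(1)$ to both $S$ and $\Lambda(\tau)$.

The cycle cut at $\tau$ contributes $O(1)$ to $S$, because its last observed error lies in a fixed ball and the waits are bounded. Hence
$$S\le\sum_{i\le C\tau}\mathbb EG_i^2+O(1),$$
and Lemma 1 gives both regret bounds.

In particular $S=o(\tau)$, and $\mathbb ER=O(\tau)$. By (1), $\mathbb ER=\tau/T^*+O(\sqrt{S\,\mathbb ER})=(1+o(1))\tau/T^*$. Finally, (19)–(21) give
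$$\Lambda(\tau)\le\sum_i\mathbb E[N_i;R\ge i]\le(1+o(1))\,L_{\lceil C\tau\rceil}^2\,\mathbb ER+O(1),$$
which is (5).

**Part (iii).** Let $l=\lfloor\tau/\log\tau\rfloor$. We first show that, for large $\tau$ and locally uniformly in the parameter,
$$\mathbb P(R\le l)\le C(1+S)/\tau.\tag{22}$$
By A.2, $\sum_{i\le R}(1-G_i)-\tau/T^*$ is a centred stochastic integral with variance at most $C\,\mathbb E\int_0^\tau|e_t|^2dt\le C(\tau+S)$. So $\sum_{i\le R}(1-G_i)\ge\tau/(2T^*)$ except with probability $C(\tau+S)/\tau^2$. If this inequality holds and $R\le l\le\tau/(4T^*)$, Cauchy–Schwarz forces $\sum_{i\le R}G_i^2\ge\tau/(4T^*)$. Markov's inequality proves (22).

Define $\Psi_i=Y_i^\top H(\Sigma)Y_i$ if the $i$-th report occurs before $\tau$, and $\Psi_i=0$ otherwise. This variable is a function of the first $i-1$ attempt counts and of randomness whose law does not depend on the success probability. Under parameter $q'$, the quantity $q'(\Psi_i-q'^{-1/2})^2$ equals $G_i^2$ when $i<R$, and equals $1$ otherwise. By (22),
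$$\sum_{i\le l}q'\,\mathbb E_{q'}(\Psi_i-q'^{-1/2})^2\le S+\frac{C(1+S)}{\log\tau}.\tag{23}$$

Take a smooth prior $\Pi$, compactly supported in $\mathcal U$, with finite Fisher information $\mathcal I_\Pi$. One geometric count carries information $1/\{q'^2(1-q')\}$. The van Trees inequality (Gill & Levit, 1995), applied to the function $q'^{-1/2}$, states that
$$\int\mathbb E_{q'}(\Psi_i-q'^{-1/2})^2\,d\Pi\ \ge\ \frac{\big(\int\frac12q'^{-3/2}\,d\Pi\big)^2}{(i-1)\int\{q'^2(1-q')\}^{-1}d\Pi+\mathcal I_\Pi}.$$
Given $\epsilon>0$, choose the support of $\Pi$ close enough to $q$. Summing over $i\le l$ and using (23) gives
$$\int S\,d\Pi\ge\Big(\frac{1-q}4-\epsilon\Big)\log\tau$$
for all large $\tau$. Since $\mathrm{Regret}_{q'}(\tau)=(c_0/q')(S-1)$, shrinking the support to $q$ and letting $\epsilon\to0$ proves (iii). □
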